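# Online Learning and Shadow Tomography of Arbitrary Quantum Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to predict experiments on an unknown quantum channel. For a channel with input dimension $d$, online learning is known to require $\Omega(d)$ mistakes, while reductions to learning quantum states cost a factor $d^2$. We close this gap. With $b$ output qubits, the minimax regret over $T$ trials is $\Theta(\min\{T,\sqrt{dbT}\})$. Shadow tomography of $m$ tests to accuracy $\varepsilon$ takes $\min\{m,d\}/\varepsilon^2$ uses of the channel, up to a factor polylogarithmic in $m$. For processes with memory we identify the quantity that replaces $d$. It equals $d^{2r-1}$ for $r$ steps of dimension $d$. The cost stays linear in $d$ even for tests that apply the channel to $q$ entangled inputs and measure the outputs jointly: the overhead is at most $q^2$. For tests that apply the channel $q$ times in sequence we obtain the subquadratic dependence $d^{2-1/q}$.

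## 1 Introduction

We study online learning and shadow tomography of quantum processes. A *test* prepares an input, sends part of it through an unknown process, performs a measurement, and accepts or rejects. In online learning, tests arrive one at a time and the learner predicts each acceptance probability before receiving feedback. In shadow tomography, the learner is given $m$ tests and must estimate all their acceptance probabilities from few uses of the process.

When the process has no input it is a quantum state, and both tasks are far cheaper than full tomography. The regret for $b$ qubits is $O(\sqrt{bT})$ (Aaronson et al., 2018). Shadow tomography needs a number of copies polylogarithmic in $m$ (Aaronson, 2018), which can be made independent of the dimension (Jeronimo et al., 2026).

A channel with input dimension $d$ can store a table of $d$ bits, so it can force $\Omega(d)$ mistakes (Raza et al., 2024). To our knowledge, the best general upper bounds come from treating the channel as a state, its Choi state. This shrinks every acceptance probability by a factor $d$, so the number of mistakes or copies grows by at least $d^2$. It has remained open which power of $d$ is correct.

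We show that the answer is the first power. Our online algorithm TPW (**T**est-**P**rojected **W**eights) maintains a positive matrix that need not describe any channel. On each trial it is only required to give valid probabilities, with bounded second moments, for the current test. The same second-moment bound gives our result on shadow tomography.

The method extends in two directions. For processes with memory, the cost is governed by the number of classical messages that a test can send to the process. For tests that use a channel $q$ times in parallel, acceptance probabilities have degree $q$ in the channel, and one might expect a cost of $d^q$. We show that $O(q^2d)$ Choi states suffice to estimate any such probability to constant accuracy, and we run TPW on this representation.

### 1.1 Additional related work

Raza et al. (2024) obtain bounds polynomial in the number of qubits for Pauli channels and channels of small gate complexity, and they also consider multi-time processes. Bansal et al. (2024) give regret bounds for general positive semidefinite objects, including channels and strategies. Kunjummen et al. (2023) apply classical shadows to Choi states. A linear dependence on $d$ was known for statistical learning of two-outcome measurements (Cheng et al., 2016). Chen et al. (2026) study shadow tomography of states with adaptively chosen tests, whereas our list of tests is fixed in advance.

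Our update is the matrix exponentiated gradient update of Tsuda et al. (2005). Projecting unnormalized weights onto constraints that depend only on the current trial was used by Hazan et al. (2012) for matrix prediction and by Pasteris et al. (2024) for confidence-rated experts.

Our estimator for several uses is a quantum U-statistic (Guţă and Butucea, 2010). Port-based teleportation simulates one use of a channel on an unknown input from order $d^2$ Choi states (Ishizaka and Hiroshima, 2008). For one use on a known input, order $d$ states suffice (Muguruza and Speelman, 2024).

Dimension-free polylogarithmic shadow tomography of states, and the minimax approach to it, are due to Jeronimo et al. (2026). We include a proof of the variant we need and claim no novelty for states.

## 2 Problem formulation and notation

A *process* has $r$ steps. At step $j$ it receives a register $A_j$ of $a_j$ qubits and returns a register $B_j$ of $b_j$ qubits, where $b_r\ge1$. It may keep arbitrary quantum memory between steps. A *channel* is a process with $r=1$. We write
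$$a:=\sum_j a_j,\qquad b:=\sum_j b_j,\qquad d:=2^a .$$
A *test* is any quantum procedure that interacts with the process and outputs a bit. We use three standard facts (Gutoski and Watrous, 2007; Chiribella et al., 2009).

1. A process has a *Choi matrix* $J\succeq0$ on $A_1B_1\cdots A_rB_r$ with $\operatorname{Tr}_{B_1\cdots B_r}J=I$. One use of the process, on halves of maximally entangled pairs, prepares the *Choi state* $\omega:=J/d$.
2. A test has matrices $E_0,E_1\succeq0$ and outputs $y$ with probability $\operatorname{Tr}(E_yJ)$. There are $\Xi_j\succeq0$ on $A_1B_1\cdots B_{j-1}A_j$ such that
$$E_0+E_1=\Xi_r\otimes I_{B_r},\qquad \operatorname{Tr}_{A_j}\Xi_j=\Xi_{j-1}\otimes I_{B_{j-1}}\ \ (j\ge2),\qquad \operatorname{Tr}\Xi_1=1. \tag{1}$$
3. Suppose a test interacts with $q$ independent copies of $J$, and let $S\subseteq[q]$. Simulating the copies outside $S$ internally gives a test on the copies in $S$, with matrices
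$$E_y^S:=\operatorname{Tr}_{[q]\setminus S}\big[E_y\,(I_S\otimes J^{\otimes([q]\setminus S)})\big]. \tag{2}$$

A test of *width* $q$ interacts with $q$ copies of the process running in lockstep. Thus it is a test for an $r$-step process whose registers have $qa_j$ and $qb_j$ qubits. Its acceptance probability is $p(J):=\operatorname{Tr}(E_1J^{\otimes q})$. The usual setting is $q=1$.

**Online learning.** On each trial $t\in[T]$:

1. A test, with acceptance probability $p_t(\cdot)$, is revealed.
2. The learner predicts $\hat p_t\in[0,1]$.
3. A convex $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$ is revealed.

Tests and losses may be chosen adaptively. The *regret* is $\sum_t\ell_t(\hat p_t)-\min_J\sum_t\ell_t(p_t(J))$.

In the *realizable* variant there is a true process $J$, and the feedback is a number $y_t$ with $|y_t-p_t(J)|\le\varepsilon/3$. A *mistake* is a trial with $|\hat p_t-p_t(J)|>\varepsilon$.

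**Shadow tomography.** Given $m$ tests and $\varepsilon,\delta\in(0,1/2]$, the learner uses the unknown process $N$ times in any way it likes. With probability at least $1-\delta$, it must output all $m$ acceptance probabilities to within $\varepsilon$.

Our bounds depend on the following quantity. Let $c_0:=0$ and
$$c_j:=\min\Big\{c_{j-1}+a_j,\ \sum_{i<j}b_i\Big\},\qquad \kappa:=2^{c_r},\qquad D:=\kappa d .$$
We call $D$ the *address size*. For a state $D=1$, and for a channel $D=d$. If every register has dimension $d_0$, then $D=d_0^{2r-1}$.

The unnormalized relative entropy of positive matrices is
$$\Delta(V,W):=\operatorname{Tr}(V\ln V-V\ln W-V+W)\ge0 .$$
We write $J_\star:=I/2^b$ for the process that ignores its inputs and returns maximally mixed states. Proofs are deferred to the appendices.

## 3 Main results

Our first result bounds the regret and the mistakes of TPW.

**Theorem 3.1.** *For tests of width $q$, TPW with suitable parameters has regret at most*
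$$3q\sqrt{DbT}.$$
*In the realizable variant it makes at most $72\,q^2Db/\varepsilon^2$ mistakes.*

Our second result concerns shadow tomography. For a channel, the bound does not depend on the output dimension.

**Theorem 3.2.** *Shadow tomography of $m$ tests of width $q$ is possible with*
$$N\in O\!\left(\frac{q^2D\,\log^4(m/\delta)}{\varepsilon^2}\right)$$
*uses of the process. Each use only prepares a Choi state.*

We compare these bounds with the reduction to states. For $q=1$, the matrix $E_1/\kappa$ is a measurement operator (Lemma 4.2) and $p(J)=D\operatorname{Tr}((E_1/\kappa)\omega)$. A learner for states must therefore work at accuracy $\varepsilon/D$. This gives regret $O(D\sqrt{(a+b)T})$. It also needs order $D^2/\varepsilon^2$ copies or more, whichever worst-case guarantee for states is used. For width $q$ the same reduction replaces $D$ by $D^q$. The table lists the resulting powers of $d$ in the number of mistakes or uses, when every register has dimension $d$.

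| Setting | Reduction to states | This paper | Lower bound |
|---|---|---|---|
| Channel, one use per test | $d^2$ | $d$ | $d$ |
| Process with $r$ steps | $d^{4r-2}$ | $d^{2r-1}$ | $d^{2r-1}$ |
| Channel, fixed width $q$ | $d^{2q}$, or $d^2$ by teleportation | $d$ | $d$ |

For every fixed $q$, Section 5.1 shows that the regret bound is optimal for channels up to a constant. For processes it is optimal up to a further factor $\sqrt{b/b_r}$, which is $\sqrt r$ for equal registers.

Running each test separately takes $O(qm\log(m/\delta)/\varepsilon^2)$ uses. Hence, for fixed $q$ and $\delta=1/3$, the complexity of shadow tomography is $\min\{m,D\}/\varepsilon^2$ up to a factor polylogarithmic in $m$.

These results concern regret and the number of uses, and we do not claim computational efficiency.

## 4 The TPW algorithm

TPW works with a linear representation of the problem. An *encoding with constant $v$* assigns a matrix $\Phi(J)\succeq0$ to each process and matrices $O_0,O_1\succeq0$ to each test. We require that $\Phi(J_\star)$ is positive definite and that, for every $J$,
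$$\operatorname{Tr}(O_1\Phi(J))=p(J),\qquad \operatorname{Tr}(O_0\Phi(J))=1-p(J),\qquad \max_y\operatorname{Tr}(O_y^2\,\Phi(J))\le v. \tag{3}$$

---
**Algorithm 1** TPW$(\Phi,v,\eta)$

Set $W_1\leftarrow\Phi(J_\star)$. **For** $t=1,\dots,T$ **do**:

1. Receive a test, with encoded matrices $O_{t,0},O_{t,1}$.
2. Let $\mathcal V_t$ be the set of $W\succeq0$ with $\operatorname{Tr}((O_{t,0}+O_{t,1})W)=1$ and $\max_y\operatorname{Tr}(O_{t,y}^2W)\le v$.
3. Set $\tilde W_t\leftarrow\operatorname{argmin}_{W\in\mathcal V_t}\Delta(W,W_t)$.
4. Predict $\hat p_t\leftarrow\operatorname{Tr}(O_{t,1}\tilde W_t)$.
5. Compute $g_t\in[-1,1]$ from the feedback.
6. Set $L_t\leftarrow g_tO_{t,1}$ if $g_t\ge0$, and $L_t\leftarrow|g_t|O_{t,0}$ otherwise.
7. Set $W_{t+1}\leftarrow\exp(\ln\tilde W_t-\eta L_t)$.
---

For regret, $g_t$ is a subgradient of $\ell_t$ at $\hat p_t$. In the realizable variant, $g_t:=\operatorname{sign}(\hat p_t-y_t)$ if $|\hat p_t-y_t|>2\varepsilon/3$, and $g_t:=0$ otherwise.

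The equality constraint in $\mathcal V_t$ makes rewarding acceptance equivalent to penalizing rejection, so $L_t$ can always be taken positive semidefinite. The analysis then needs only the second moment of $L_t$, which the other constraints control. The operator norm of $L_t$, which can be as large as $d^q$, plays no role.

**Lemma 4.1.** *For every $\eta>0$ and every process $J$,*
$$\sum_{t\in[T]}g_t\big(\hat p_t-p_t(J)\big)\le\frac{\Delta(\Phi(J),\Phi(J_\star))}{\eta}+\frac{\eta v}{2}\sum_{t\in[T]}g_t^2 .$$

It remains to find encodings for which $v$ times the relative entropy is small.

**Lemma 4.2.** *Every test of width $s$ has $E_0,E_1\preceq\kappa^sI$. Every process has $\Delta(J,J_\star)\le2db\ln2$.*

For $q=1$ we may therefore take $\Phi(J):=J$, $O_y:=E_y$ and $v:=\kappa$. With this encoding TPW stores a matrix of the same size as $J$.

For larger $q$, the direct choice $\Phi(J)=J^{\otimes q}$ would cost $D^q$. Instead we take $n\ge q$ Choi states and average the test over all ways of placing it on them. For an injection $\iota:[q]\to[n]$, let $E_y^{(\iota)}$ denote $E_y$ acting on copies $\iota(1),\dots,\iota(q)$. With $\iota$ uniformly random, define
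$$\Phi(J):=\omega^{\otimes n},\qquad O_y:=d^q\,\mathbb E_\iota\big[E_y^{(\iota)}\big]. \tag{4}$$

**Lemma 4.3.** *Take a test of width $q$ and let $\pi:=\operatorname{Tr}(E_yJ^{\otimes q})$. Then*
$$\operatorname{Tr}(O_y\,\omega^{\otimes n})=\pi,\qquad \operatorname{Tr}(O_y^2\,\omega^{\otimes n})\le\pi^2+\pi\big(e^{q^2D/n}-1\big).$$

The reason is that two placements interact only on the copies they share. By (2), what acts on $s$ shared copies is again a test, so it costs $D^s$ rather than $D^q$. Taking $n:=q^2D$ gives an encoding with $v:=e$.

## 5 Shadow tomography, lower bounds and sequential tests

Lemma 4.3 gives each test an unbiased estimator of small variance. The estimators of different tests need not commute. The following lemma, a variant of the result of Jeronimo et al. (2026) for observables of bounded variance, lets us estimate all their means together.

**Lemma 5.1.** *Let $k$ be the smallest odd integer with $k\ge\log_2(4m/\delta)$, and let $w:=\varepsilon/(4k)$. Let $\{\rho_\theta\}$ be a family of states on a finite-dimensional space. Suppose that for each $i\in[m]$ there is an observable that has mean $p_i(\theta)\in[0,1]$ and variance at most $w^2/16$ in every $\rho_\theta$.*

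*Then there is one measurement on $k^2$ copies which, for every $\theta$, returns all the $p_i(\theta)$ to within $\varepsilon$ with probability at least $1-\delta$.*

*Proof of Theorem 3.2.* Take $n:=\lceil32q^2D/w^2\rceil$ and $\rho_J:=\omega^{\otimes n}$. Since $e^x-1\le2x$ on $[0,1]$, Lemma 4.3 bounds the variance of $O_1$ for each test by $2q^2D/n\le w^2/16$. Lemma 5.1 then uses $k^2n\in O(q^2Dk^4/\varepsilon^2)$ Choi states. ∎

### 5.1 Lower bounds

A process can hand out entanglement in its early steps, and a test can use it for superdense coding (Bennett and Wiesner, 1992). In this way the test can send one of $D$ addresses to the process. Related limits on interactive quantum communication appear in Nayak and Salzman (2006).

**Proposition 5.2.** *Fix any register sizes and any width $q$. Let $\varepsilon\le1/20$ and $\delta=1/3$.*

*(a) Every online learner can be forced to have expected regret at least $\frac14\min\{T,\sqrt{Db_rT}\}$.*

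*(b) There are $m$ tests whose shadow tomography needs $\Omega(q\min\{m,D\}/\varepsilon^2)$ uses, even if the uses are adaptive and entangled.*

*(c) For channels with $a=b\ge1$, a learner that receives only Choi states needs $\Omega(q^2d/\varepsilon^2)$ of them, even for one test.*

Thus the factor $q^2$ in Theorem 3.2 is necessary for learners that use Choi states. For unrestricted learners we do not determine the exact power of $q$.

### 5.2 Sequential tests

A test of *depth* $q$ applies a channel $q$ times in sequence, with arbitrary quantum operations in between. Equivalently, it is any $q$-query quantum algorithm that outputs a bit.

**Theorem 5.3.** *For channels and tests of depth $q$, Theorems 3.1 and 3.2 hold with $D$ replaced by $\lceil d^{2-1/q}\rceil$.*

**Proposition 5.4.** *Let $a=b\ge2$, $\varepsilon\le1/100$ and $\delta=1/3$. There is a list of at most $d^2$ tests of depth $q$ for which the expected number of mistakes, and the number of uses in shadow tomography, are both*
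$$\Omega\big(\min\{q^2d/\varepsilon^2,\ d^2\}\big)$$
*in the worst case. This holds even if the channel is known to be unitary.*

For $q=1$ and $\varepsilon\ge d^{-1/2}$, this shows that our mistake bound is optimal up to the factor $b=\log_2 d$. It also shows that in this range unitarity does not improve $1/\varepsilon^2$ to $1/\varepsilon$. For depth $q\ge2$, the optimal power of $d$ lies between $1$ and $2-1/q$, and we leave its value open.

## A TPW analysis

*Proof of Lemma 4.1.* Let $V:=\Phi(J)$. By (3), the closed convex set $\mathcal V_t$ contains both $V$ and the positive definite matrix $W_1$.

Assume inductively that $W_t$ is positive definite. The function $\Delta(\cdot,W_t)$ is strictly convex and coercive, so $\tilde W_t$ exists and is unique. It is positive definite, since at a singular matrix the directional derivative towards $W_1$ is $-\infty$. Hence $W_{t+1}$ is well defined and positive definite. The equality constraint gives $\hat p_t\in[0,1]$.

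First-order optimality gives $\operatorname{Tr}[(V-\tilde W_t)(\ln\tilde W_t-\ln W_t)]\ge0$. The left side equals $\Delta(V,W_t)-\Delta(V,\tilde W_t)-\Delta(\tilde W_t,W_t)$, so
$$\Delta(V,\tilde W_t)\le\Delta(V,W_t). \tag{5}$$

Since $L_t\succeq0$, we have $e^{-\eta L_t}\preceq I-\eta L_t+\eta^2L_t^2/2$. The Golden–Thompson inequality and $\tilde W_t\in\mathcal V_t$ then give
$$\operatorname{Tr}W_{t+1}\le\operatorname{Tr}(\tilde W_te^{-\eta L_t})\le\operatorname{Tr}\tilde W_t-\eta\operatorname{Tr}(L_t\tilde W_t)+\eta^2vg_t^2/2 .$$
Therefore
$$\begin{aligned}\Delta(V,W_{t+1})-\Delta(V,\tilde W_t)&=\eta\operatorname{Tr}(L_tV)+\operatorname{Tr}W_{t+1}-\operatorname{Tr}\tilde W_t\\&\le-\eta\operatorname{Tr}\big(L_t(\tilde W_t-V)\big)+\eta^2vg_t^2/2 .\end{aligned} \tag{6}$$
Both $\tilde W_t$ and $V$ satisfy the equality constraint, so for either sign of $g_t$,
$$\operatorname{Tr}\big(L_t(\tilde W_t-V)\big)=g_t\big(\hat p_t-p_t(J)\big).$$
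Add (5) and (6), sum over $t$, and use $\Delta(V,W_{T+1})\ge0$. ∎

*Proof of Lemma 4.2.* Let $X\succeq0$ act on a system containing a register $C$ of dimension $d_C$. Averaging $PXP^\dagger$ over the $d_C^2$ Pauli matrices $P$ on $C$ gives $(I_C/d_C)\otimes\operatorname{Tr}_CX$. Keeping only the term $P=I$ yields
$$X\preceq d_C\,I_C\otimes\operatorname{Tr}_CX. \tag{7}$$

Consider first a test of width one. By (1) and (7), $\|\Xi_j\|\le2^{a_j}\|\Xi_{j-1}\|$ for $j\ge2$. By (1) we also have $\|\Xi_j\|\le\operatorname{Tr}\Xi_j=2^{b_1+\dots+b_{j-1}}$ for all $j$. Induction gives $\|\Xi_j\|\le2^{c_j}$, so $E_y\preceq\kappa I$. For width $s$, every $a_j$ and $b_j$ is multiplied by $s$, and hence so is every $c_j$.

Applying (7) to all the output registers of $J$ gives $J\preceq2^bI$. Since $\operatorname{Tr}J=\operatorname{Tr}J_\star=d$,
$$\Delta(J,J_\star)=\operatorname{Tr}(J\ln J)+db\ln2\le2db\ln2 .\qquad∎$$

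*Proof of Lemma 4.3.* The mean is $d^q\operatorname{Tr}(E_y\omega^{\otimes q})=\pi$. The second moment is the expectation, over independent $\iota$ and $\iota'$, of
$$\tau(\iota,\iota'):=d^{2q}\operatorname{Tr}\big(E_y^{(\iota)}E_y^{(\iota')}\omega^{\otimes n}\big).$$
Let $s$ be the number of copies in both images. If $s=0$ then $\tau=\pi^2$.

Suppose $s\ge1$. The $q-s$ copies used only by $\iota$ are untouched by $E_y^{(\iota')}$, so we can trace them out against their factors $\omega=J/d$. This replaces $E_y^{(\iota)}$ by $d^{-(q-s)}F$, where $F$ is a matrix of the form (2), up to the order of its $s$ copies. Doing the same for $\iota'$ gives a matrix $F'$, and
$$\tau=d^{2s}\operatorname{Tr}(FF'\omega^{\otimes s})=d^s\operatorname{Tr}(FF'J^{\otimes s}).$$
Each of $F$ and $F'$ belongs to a test of width $s$, so by Lemma 4.2 it lies between $0$ and $\kappa^sI$. Also $\operatorname{Tr}(FJ^{\otimes s})=\operatorname{Tr}(F'J^{\otimes s})=\pi$. By the Cauchy–Schwarz inequality,
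$$|\tau|\le d^s\sqrt{\operatorname{Tr}(F^2J^{\otimes s})\operatorname{Tr}(F'^2J^{\otimes s})}\le d^s\kappa^s\pi=D^s\pi. \tag{8}$$

Any $s$ specified values of $\iota'$ all lie in the image of $\iota$ with probability at most $(q/n)^s$. So the overlap has size $s$ with probability at most $\binom qs(q/n)^s\le(q^2/n)^s/s!$. The second moment is thus at most
$$\pi^2+\pi\sum_{s\ge1}\frac{(q^2D/n)^s}{s!}.\qquad∎$$

*Proof of Theorem 3.1.* Use the encoding (4) with $n=q^2D$ and $v=e$. Relative entropy is homogeneous, and it is additive over tensor products of states. By Lemma 4.2,
$$v\,\Delta(\Phi(J),\Phi(J_\star))=\frac{en}{d}\,\Delta(J,J_\star)\le(2e\ln2)\,nb\le4q^2Db .$$
The smaller encoding for $q=1$ satisfies the same final bound.

By convexity, the regret against $J$ is at most the left side of Lemma 4.1. With $\eta:=q\sqrt{8Db/T}/v$, the right side is at most $q\sqrt{8DbT}\le3q\sqrt{DbT}$.

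In the realizable variant, let $M$ count the trials with $g_t\neq0$. Every mistake is such a trial, and on each such trial $g_t(\hat p_t-p_t(J))\ge\varepsilon/3$. With $\eta:=\varepsilon/(3v)$, Lemma 4.1 gives
$$M\varepsilon/3\le12q^2Db/\varepsilon+M\varepsilon/6,$$
so $M\le72q^2Db/\varepsilon^2$. ∎

*Proof of Theorem 5.3.* A test of depth $q$ is a test for the $q$-step process with Choi matrix $J^{\otimes q}$. In the proof of Lemma 4.3, $F$ and $F'$ now belong to tests of depth $s$. For an $s$-step process with $a$ input qubits per step, $c_s\le(s-1)a$. Lemma 4.2 therefore gives $F,F'\preceq d^{s-1}I$. Since $s\le q$, (8) becomes
$$|\tau|\le d^{2s-1}\pi\le\big(d^{2-1/q}\big)^s\pi .$$
With the encoding (4), the rest of the proofs of Theorems 3.1 and 3.2 is unchanged. ∎

## B Simultaneous estimation proof

We need the squared-error form of the near-optimality of the pretty good measurement (Barnum and Knill, 2002; Mishra et al., 2025).

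Let $\theta$ have a finitely supported law $\mu$, and suppose we are given a state $\sigma_\theta$. Put $\Sigma:=\sum_\theta\mu(\theta)\sigma_\theta$. The *pretty good measurement* has operators $\Sigma^{-1/2}\mu(\theta)\sigma_\theta\Sigma^{-1/2}$ on the support of $\Sigma$, and is completed arbitrarily elsewhere.

**Lemma B.1.** *Let $\theta'$ be the outcome of the pretty good measurement. Let $Y$ be the outcome if instead we measure any observable $H$. For every real function $f$,*
$$\mathbb E\big(f(\theta)-f(\theta')\big)^2\le2\,\mathbb E\big(f(\theta)-Y\big)^2 .$$

*Proof.* Let $G:=\sum_\theta\mu(\theta)f(\theta)\sigma_\theta$, and let $\|\cdot\|_2$ be the Frobenius norm. Then
$$\mathbb E[f(\theta)f(\theta')]=\|\Sigma^{-1/4}G\Sigma^{-1/4}\|_2^2\ge2\operatorname{Tr}(GH)-\|\Sigma^{1/4}H\Sigma^{1/4}\|_2^2 .$$
Here $\operatorname{Tr}(GH)=\mathbb E[f(\theta)Y]$. By Cauchy–Schwarz, $\|\Sigma^{1/4}H\Sigma^{1/4}\|_2^2\le\operatorname{Tr}(\Sigma H^2)=\mathbb EY^2$. Finally, $\theta'$ also has law $\mu$, so the left side of the claim equals $2\mathbb Ef(\theta)^2-2\mathbb E[f(\theta)f(\theta')]$. ∎

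*Proof of Lemma 5.1.* We first construct a measurement that succeeds on average over a given finitely supported prior on $\theta$.

There are $k$ rounds, each using $k$ fresh copies. In round $j$, apply the pretty good measurement for the states $\rho_\theta^{\otimes k}$ and the posterior law of $\theta$ given the earlier outcomes. Call its outcome $\theta_j$. For every $i$, set $\hat p_{i,0}:=0$ and
$$\hat p_{i,j}:=\hat p_{i,j-1}+h_j\big(p_i(\theta_j)-\hat p_{i,j-1}\big),\qquad h_j(x):=\operatorname{sign}(x)\max\{|x|-(3j-2)w,\,0\}.$$
Fix $i$ and let $\beta_j:=\Pr[\,|p_i(\theta)-\hat p_{i,j}|>3jw\,]$.

For the analysis only, imagine measuring the $i$-th observable on each copy of round $j$. Let $\tilde p$ be the median of the outcomes and let $Z:=|\tilde p-p_i(\theta)|$. If $Z>x$, then at least half the outcomes deviate by more than $x$. By Chebyshev's inequality, for every $\theta$ and every $x\ge w$,
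$$\Pr[Z>x]\le2^k\left(\frac{w^2}{16x^2}\right)^{k/2}=\left(\frac{w}{2x}\right)^k .$$
Since $k\ge3$, integration gives
$$\mathbb E\big[Z^2\mathbf 1\{Z>w\}\big]\le w^22^{-k}\Big(1+\frac2{k-2}\Big)\le3w^22^{-k}.$$

Given the earlier outcomes, let $f(\theta):=h_j(p_i(\theta)-\hat p_{i,j-1})$ and $Y:=h_j(\tilde p-\hat p_{i,j-1})$. As $h_j$ is $1$-Lipschitz, $|f(\theta)-Y|\le Z$. Both $f(\theta)$ and $Y$ vanish when $Z\le w$ and $|p_i(\theta)-\hat p_{i,j-1}|\le3(j-1)w$. Applying Lemma B.1 to the posterior and averaging over the earlier outcomes gives
$$\mathbb E\big(f(\theta)-f(\theta_j)\big)^2\le2w^2\big(\beta_{j-1}+3\cdot2^{-k}\big).$$
Since $|x-h_j(x)|\le(3j-2)w$, we also have
$$|p_i(\theta)-\hat p_{i,j}|\le(3j-2)w+|f(\theta)-f(\theta_j)| .$$
Markov's inequality now gives $\beta_j\le(\beta_{j-1}+3\cdot2^{-k})/2$. Hence $\beta_k\le4\cdot2^{-k}\le\delta/m$.

Clip each $\hat p_{i,k}$ to $[0,1]$ and round it to the nearest multiple of $\varepsilon/2$. By a union bound, with probability at least $1-\delta$ all errors are at most $3kw+\varepsilon/4=\varepsilon$.

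It remains to remove the prior. The measurements on $k^2$ copies with outcomes in this finite grid form a compact convex set. For each $\theta$, the success probability is a linear function on this set. By the minimax theorem, every finite set of parameters admits one measurement with success probability at least $1-\delta$ on each of them. So the closed sets of measurements that succeed for the individual $\theta$ have the finite intersection property. By compactness they have a common element. ∎

## C Lower bound proofs

**Sending an address.** Consider a process that, at each step $j<r$, returns halves of $b_j$ fresh EPR pairs and keeps the other halves. At step $j$, the test sends back $c_j-c_{j-1}$ halves that it has not yet used, each carrying two bits by superdense coding. Each remaining qubit of $A_j$ carries one bit. This is possible because $0\le c_j-c_{j-1}\le a_j$ and $c_j\le\sum_{i<j}b_i$.

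The process decodes by Bell measurements and computational basis measurements. It obtains $a+c_r=\log_2D$ bits, which we view as an address $x\in[D]$. A test can send any address it chooses. Whatever the test does, $x$ is a classical measurement outcome. We are free to specify the final output as a function of $x$.

*Proof of Proposition 5.2.* (a) Let the final output be a stored string $z_x\in\{0,1\}^{b_r}$. There are $Db_r$ tests, each reading one stored bit, and their acceptance probabilities can be any binary vector.

Take $K:=\min\{Db_r,T\}$ of these tests and present each $u:=\lfloor T/K\rfloor$ times. Use the loss $|p-y_t|$ with independent uniform bits $y_t$, and zero loss on any remaining trials. The learner's expected loss is $Ku/2$. The best process stores the majority bit for each test. By Khintchine's inequality its expected loss is at most $K(u-\sqrt{u/2})/2$. Since $u\ge T/(2K)$, the expected regret is at least $\sqrt{KT}/4$.

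(b) Let $K:=\min\{m,D\}$ and draw $z\in\{\pm1\}^K$ uniformly. Put $z_x:=0$ for $x>K$. On address $x$, the process outputs a coin that equals $1$ with probability $(1+10\varepsilon z_x)/(2q)$.

Test $x$ sends address $x$ to all $q$ copies and accepts if any coin equals $1$. The function $1-(1-u)^q$ has derivative at least $q/4$ on $[0,3/(4q)]$. So the two possible acceptance probabilities differ by at least $2.5\varepsilon$, and shadow tomography recovers each $z_x$ with probability at least $2/3$. By Fano's inequality and the independence of the $z_x$, its output has at least $K/20$ nats of mutual information with $z$.

Only the coins depend on $z$. Given the addresses and results of the earlier coins, the next address is therefore independent of $z$. The same holds for the final output, given all addresses and results. The law of each coin has $\chi^2$-divergence, and hence KL divergence, at most $100\varepsilon^2/q$ from a coin of mean $1/(2q)$. By the chain rule the mutual information is at most $100\varepsilon^2N/q$. Hence $N\ge qK/(2000\varepsilon^2)$.

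(c) Let $U_\pm$ multiply $|1\rangle$ by $e^{\pm i\phi}$, where $\phi:=3\varepsilon/q$, and fix the other basis vectors. The test inputs $(|0\rangle^{\otimes q}+|1\rangle^{\otimes q})/\sqrt2$ and projects onto $(|0\rangle^{\otimes q}+i|1\rangle^{\otimes q})/\sqrt2$. Its acceptance probabilities $(1\pm\sin3\varepsilon)/2$ differ by more than $2\varepsilon$.

The two Choi states are pure, with squared overlap $|d-1+e^{2i\phi}|^2/d^2\ge1-4\phi^2/d$. So $N$ copies have trace distance at most $\sqrt{4N\phi^2/d}$. This must be at least $1/3$, which gives $N\ge q^2d/(324\varepsilon^2)$. ∎

*Proof of Proposition 5.4.* Let $s$ be the largest power of two with $s\le\min\{d/4,(q/(100\varepsilon))^2\}$.

*The channels.* A uniformly random $Z\in\{\pm1\}^{s\times s}$ has $\|Z\|\le8\sqrt s$ with probability greater than $1/2$. Indeed, $\|Z\|\le2\max u^\top Zu'$, where $u,u'$ range over a $1/4$-net of the sphere of size at most $9^s$. By Hoeffding's inequality, each term exceeds $4\sqrt s$ with probability at most $e^{-8s}$.

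By the Sauer–Shelah lemma, there is thus a set $\Gamma$ of at least $s^2/2$ positions on which every sign pattern extends to a sign matrix $Z$ with $\|Z\|\le8\sqrt s$. Fix one extension of each pattern. For $X:=Z/(8\sqrt s)$, the matrix
$$\begin{pmatrix}\sqrt{I-XX^\top}&X\\X^\top&-\sqrt{I-X^\top X}\end{pmatrix}$$
is symmetric and orthogonal. Let $U$ be the direct sum of $d/(4s)$ such blocks and an identity block of size $d/2$. Then $U$ stores $K\ge sd/8$ freely chosen signs in specified entries
$$\langle x|U|y\rangle=\pm\sin\vartheta,\qquad\vartheta:=\arcsin\frac1{8\sqrt s}.$$
Note that $K\le d^2$ and $K\in\Omega(\min\{q^2d/\varepsilon^2,d^2\})$.

*The tests.* Let $2l+1$ be the largest odd integer that is at most $\min\{q,\sqrt s\}$. Write $R_x:=I-2|x\rangle\langle x|$, and let $|0\rangle$ be a basis vector in the identity block.

The circuit $C:=(UR_yUR_x)^lU$ uses the channel $2l+1\le q$ times and fixes $|0\rangle$. Since $U^{-1}=U$, it performs amplitude amplification (Brassard et al., 2002), so
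$$\langle x|C|y\rangle=\pm(-1)^l\gamma,\qquad\gamma:=\sin((2l+1)\vartheta).$$
The test for $(x,y)$ applies $C$ to $(|0\rangle+|y\rangle)/\sqrt2$ and projects onto $(|0\rangle+(-1)^l|x\rangle)/\sqrt2$. It accepts with probability $(1\pm\gamma)^2/4$, and these two values differ by $\gamma$. Since $(2l+1)\vartheta\le\pi/2$ and $2l+1\ge\min\{q,\sqrt s\}/3$,
$$\gamma\ge\frac1{12\pi}\min\{1,q/\sqrt s\}>2\varepsilon .$$

*Mistakes.* Draw the $K$ signs uniformly and present each test once, with exact feedback. No prediction is within $\varepsilon$ of both possible values, so the expected number of mistakes is at least $K/2$.

*Uses.* We count dimensions as in Farhi et al. (1999). Shadow tomography identifies all $K$ signs with probability at least $2/3$. Purify the learner and defer its measurements. After $N$ uses, its state is a vector-valued polynomial of degree at most $N$ in the $sd\le8K$ entries of the blocks. The $2^K$ possible final states therefore span a space of dimension at most $\binom{N+8K}{N}$.

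The average probability of identifying one of these states is at most this dimension divided by $2^K$. For $N=0$ it is at most $1/2$. For $1\le N\le K/20$ it is at most
$$(161e)^{K/20}\,2^{-K}\le2^{-K/2}<2/3 .$$
Hence $N>K/20$. ∎
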